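# Computing the Least Median of Squares Estimator Deterministically in Time $O(n^d)$ and Sublinear Space, for Fixed $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median of squares (LMS) estimator is a standard method for fitting a hyperplane to data that contain outliers. For $n$ points in fixed dimension $d$, Bernholt gave a randomized algorithm with expected time $O(n^d)$ and space $O(n)$. For every fixed $d\ge3$, we describe a deterministic algorithm with worst-case time $O(n^d)$ that needs only $O\big((n\log^2 n)^{1/d}\big)$ space besides the read-only input. It runs on a real RAM, accepts arbitrary real coordinates and does not assume general position.

**Keywords:** Robust statistics, least median of squares estimator, derandomization, cuttings, sublinear space.

## 1 Introduction

One wrong measurement is enough to move a least squares hyperplane arbitrarily far. Rousseeuw [15] therefore proposed to minimize the median of the squared residuals instead of their sum. The resulting estimator tolerates the corruption of almost half of the data.

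Let $P_1,\dots,P_n$ be points with $P_i=(p_{i,1},\dots,p_{i,d})\in\mathbb R^d$. A vector $a\in\mathbb R^d$ describes the hyperplane $y=a_1x_1+\dots+a_{d-1}x_{d-1}+a_d$, and the residual of $P_i$ is
$$r_i(a)=p_{i,d}-(a_1p_{i,1}+\dots+a_{d-1}p_{i,d-1}+a_d).$$

**Definition 1.1 (LMS)** *Let $\lceil n/2\rceil\le h\le n$, and let $G(a)$ be the $h$-th smallest of $|r_1(a)|,\dots,|r_n(a)|$. The task is to find a vector $a$ minimizing $G(a)$. The minimum is denoted by $r^*$.*

Geometrically, we look for a hyperstrip of least vertical width that contains at least $h$ points.

Stromberg [16] solves the problem in time $O(n^{d+2}\log n)$. For $d=2$, Edelsbrunner and Souvaine [7] achieve deterministic time $O(n^2)$ and space $O(n)$. For fixed $d\ge3$, Erickson et al. [8] give a randomized algorithm with time $O(n^d\log n)$. The work closest to ours is that of Bernholt [3], who obtains expected time $O(n^d)$ and space $O(n)$. He treats subproblems in random order, as in Chan's optimization technique [5], and a bad order leads to time $O(n^{d+1})$. The usual deterministic substitute, parametric search [14], loses logarithmic factors.

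Erickson et al. [8] also show that LMS is at least as hard as testing affine degeneracy. In the plane this makes it 3SUM-hard [9], although 3SUM now has a truly subquadratic algorithm [1]. We do not lower the time bound $O(n^d)$, and we do not claim that it is optimal. We improve Bernholt's theorem for fixed $d\ge3$ in two other respects: the time bound becomes deterministic, and the space drops from $O(n)$ to $O\big((n\log^2n)^{1/d}\big)$.

Our model is the real RAM with unit-cost arithmetic and comparisons, and with integer registers of $O(\log n)$ bits. The input is read-only, and *space* counts all other registers.

The algorithm searches for $r^*$ with cheap tests that may err in one direction. Each detected error allows us to discard enough subproblems to pay for it. Several ingredients come from earlier work:

- The search with a stack adapts the idea of finding an extremum by unary queries, see Gao et al. [10].
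- The hierarchy of simplices and its analysis by counting vertices are due to Chazelle [6].
- Brönnimann and Chazelle [4] refine a cutting while narrowing a slab, for slope selection in the plane.
- Recomputing conflict lists from a read-only input is a known way to save space, see e.g. Har-Peled [11].

We contribute a version of the hierarchy that has only $d$-dimensional size inside suitable slabs of $\mathbb R^{d+1}$. We also weight the search so that its tests and its repeated rebuilding of this hierarchy cost $O(n^d)$ in total.

Section 2 presents the main procedure and the theorem. Section 3 transforms the input, and Sections 4, 5 and 6 supply the procedures.

## 2 Main Procedure

Throughout, $d\ge3$ and $\epsilon>0$ are fixed, $n$ is sufficiently large, and $S$ is a space bound with $n^\epsilon\le S\le n$.

In Section 3 the points are turned into $N=2n$ hyperplanes, and a number $Y$ with $0\le r^*\le Y$ is computed. Lemma 3.2 singles out a *key index* $j^*\in\{1,\dots,N\}$, which the algorithm does not know.

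Let $\rho\ge4$ be the integer constant of Lemma 4.2, and let $q$ be the least integer with $\rho^q>N$. We divide the indices into $B=q^2$ *blocks* of consecutive indices, whose sizes differ by at most one. A set $J$ of blocks is *reliable* if one of its blocks contains $j^*$. We write $|J|$ for the number of its blocks and put
$$\tau=\frac{N^d}{B}+\frac{N^{d+1}}{S^d},\qquad b_i=\left\lceil \frac{B\rho^i}{N}\right\rceil .$$

The search works with half-open intervals, each having a *level* between $0$ and $q$. The interval $I_0=[0,Y+1)$ has level $0$. The following procedures, given in Sections 5 and 6, are deterministic and use space $O(S)$.

- **SplitLMS**$(I)$ partitions an interval of level $i<q$ into $O(1)$ intervals of level $i+1$, in time $O(b_i\tau)$.
- **SolveLMS**$(I)$ takes an interval of level $q$ containing $r^*$ and finds an optimal solution in time $O(B\tau)$.
- **DecideLMS**$(J,r)$ takes a nonempty set of blocks and a value $r\in[0,Y+1]$, and runs in time $O(|J|\tau)$. If it answers *yes*, then $r^*<r$. If it answers *no* and $J$ is reliable, then $r^*\ge r$.

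To *descend* from $I=[l,u)$ with $J$, we call SplitLMS$(I)$ and take the leftmost part $[l',u')$ such that $u'=u$ or DecideLMS$(J,u')$ answers yes. On level $i$ this takes time $O((b_i+|J|)\tau)$. It satisfies
$$r^*<u\ \Rightarrow\ r^*<u',\qquad\qquad J\text{ reliable and } l\le r^*\ \Rightarrow\ l'\le r^*. \tag{1}$$
Descending $q$ times with all blocks would find $r^*$, but would lose a factor $\log n$. We therefore shrink the set of blocks first.

**Phases.** We maintain a reliable set $A$, which initially contains all blocks. As long as $|A|\ge4q$, we start a new phase. Let $\alpha$ be the size of $A$ at its start, and let $z$ be the largest integer with $B\rho^z/N\le\alpha/4$. Then $1\le z<q$, and
$$b_0+\dots+b_{z-1}\le q+\frac\alpha4\le\frac\alpha2,\qquad b_{z-1}>\frac{\alpha}{4\rho^2},\qquad b_i\le\rho\, b_{i-1}. \tag{2}$$

The phase keeps a stack of intervals $I_0,\dots,I_i$, where $I_p=[l_p,u_p)$ has level $p$. For $p\ge1$, the interval $I_p$ is stored with a set $J_p\subseteq A$ of $b_{p-1}$ blocks, and these sets are disjoint. We start with $i=0$ and repeat the following step while $|A|>\alpha/2$.

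1. If $i=z$, let $J=A$. Otherwise let $J$ consist of $b_i$ blocks of $A$ that are not on the stack. By (2), there are enough of them.
2. Call DecideLMS$(J,l_i)$.
   - **(a)** If the answer is yes, delete $J_i$ from $A$ and pop $I_i$ and $J_i$. This cannot happen for $i=0$, because $r^*\ge0$.
   - **(b)** If the answer is no and $i<z$, descend from $I_i$ with $J$. Push the result as $I_{i+1}$, with $J_{i+1}=J$.
   - **(c)** If the answer is no and $i=z$, stop with $I_z$ and start no further phase.

By (1), every stack entry satisfies $r^*<u_p$, and it satisfies $l_p\le r^*$ if $J_p$ is reliable. In case (a) we learn that $r^*<l_i$. Hence $J_i$ is not reliable, and $A$ remains reliable. In case (c) the reliable set $A$ has answered no, so $r^*\in I_z$.

Case (b) costs $O(\tau)$ per pushed block. In case (a) we have $|J|=O(|J_i|)$ by (2), so it costs $O(\tau)$ per deleted block. Case (c) occurs at most once and costs $O(\alpha\tau)$. A pushed block stays on the stack until it is deleted or the phase ends, so it is pushed at most once per phase. A phase therefore takes time $O(\alpha\tau)$. As $\alpha$ is at least halved from one phase to the next, all phases together take time $O(B\tau)$.

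**The final descent.** If case (c) has occurred, we start from $I_z$. Otherwise $|A|<4q$, and we start from $I_0$. We descend with $A$ to level $q$. By (1) the interval reached contains $r^*$, and we call SolveLMS.

The calls of SplitLMS cost $O(\tau\sum_{i<q}b_i)=O(B\tau)$. When starting from $I_0$, the calls of DecideLMS cost $O(q^2\tau)=O(B\tau)$. When starting from $I_z$, they cost $O((q-z)\alpha\tau)$. This is $O(B\tau)$ as well, since the choice of $z$ gives $q-z\le\rho^{q-z}\le4\rho^2B/\alpha$.

The stack and the set $A$ need space $O(B)=O(\log^2n)$. The total time is $O(B\tau)$, and we arrive at our result.

**Theorem 2.1** *Let $d\ge3$ be fixed. For any $n$ points in $\mathbb R^d$, given as read-only input to a real RAM, the LMS estimator can be computed deterministically in time $O(n^d)$ and space $O\big((n\log^2n)^{1/d}\big)$.*

*More generally, for fixed $\epsilon>0$ and $n^\epsilon\le S\le n$, it can be computed deterministically in time $O\big(n^d+n^{d+1}\log^2n/S^d\big)$ and space $O(S)$.*

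## 3 Transformation of the Input

We use the extended space of [3]. Define the affine functions $g_i=-r_i$ and $g_{n+i}=r_i$ for $1\le i\le n$, and put $k=n+h$. In sorted order, the $n$ values $-|r_i(a)|$ precede the $n$ values $|r_i(a)|$. Hence $G(a)$ is the $k$-th smallest of $g_1(a),\dots,g_N(a)$.

The *extended space* $\mathbb R^{d+1}$ has the coordinates $(a,w)$ and contains the hyperplanes $H_j: w=g_j(a)$. We call $w$ the *height*. These hyperplanes are read off the input whenever they are needed.

Let $Y=\max_i|p_{i,d}|$. Then $0\le r^*\le G(0)\le Y$.

**Lemma 3.1** *In time $O(n^d)$ and constant space, one can compute a number $U$ such that some optimal solution $a^*$ satisfies $\|a^*\|_\infty\le U$.*

**Proof:** Let $X$ be the $n\times d$ matrix with rows $(p_{i,1},\dots,p_{i,d-1},1)$. The minimum of $G$ is attained, since it is the best value of finitely many linear programs, one for each set of $h$ points.

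For an optimal set $T$, consider the nonempty polyhedron $\{a:|r_i(a)|\le r^*\text{ for } i\in T\}$. A minimal face of it is an affine subspace on which some linearly independent constraints are tight. So it contains a point in which some coordinates solve a system $X'a'=y'$ and the others are zero. Here $X'$ is a nonsingular square submatrix of $X$, and $\|y'\|_\infty\le2Y$. We take $U=2Y\max\|X'^{-1}\|_\infty$, the maximum being over all $O(n^d)$ such submatrices. □

Fix such an $a^*$, and let $Q=[-(U+Y+2),\,U+Y+2]^d$. The next lemma defines the key index. It uses the shift of the intercept from [3, Lemma 5.1].

**Lemma 3.2** *There is an index $j^*$ with the following property. For every $r$ with $r^*<r\le Y+1$, the hyperplane $\{g_{j^*}=r\}$ of $\mathbb R^d$ contains a nonempty relatively open set $\Omega\subseteq Q$. At each point of $\Omega$, at least $k$ indices $j$ satisfy $g_j<r$ or $g_j\equiv g_{j^*}$.*

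**Proof:** Consider the hyperplanes $g_i=g_j$ for all pairs with $g_i-g_j$ not constant. Choose an open cell of their arrangement whose closure contains $a^*$. On this cell, any two of the functions are identical or strictly ordered. Sort them, let $K$ be the set of the first $k$ indices, and let $j^*$ be the last of these. Then $G=g_{j^*}$ on the cell.

Given $r$, the cell has a nonempty open subset $V$ within distance $1$ of $a^*$ on which $G<r$. In every $g_j$ the coefficient of $a_d$ is $\pm1$. For $a\in V$, change $a_d$ by $\pm(r-G(a))$ so that $g_{j^*}$ becomes $r$. No function grows by more than $g_{j^*}$ does. Hence every $g_j$ with $j\in K$ that is not identical to $g_{j^*}$ stays below $r$.

The new points form a projection of $V$ onto the hyperplane, which is relatively open. They lie in $Q$ because $r-G(a)\le Y+1$. □

## 4 Procedure Refine

A hyperplane *crosses* a finite point set, or its convex hull, if there are points of the set strictly on both sides. Lists of hyperplanes may contain repetitions.

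We use two kinds of *ranges*. For hyperplanes in $\mathbb R^D$ with $D\le d+1$, a range consists of those that cross a given set of at most $D+1$ points. For real numbers, a range consists of those in a given open interval. Both families have bounded VC-dimension, and the ranges on a set of constant size can be listed in constant time.

A weighted subset is a *$\delta$-approximation* of a weighted list if every range has the same fraction of the total weight in both, up to $\pm\delta$. A *$\delta$-net* meets every range whose fraction exceeds $\delta$. We need two known facts about these families.

- **(F1)** For constant $\delta$, a $\delta$-approximation of constant size can be computed deterministically in linear time (Matoušek [13]).
- **(F2)** For some $t=O(\rho\log\rho)$, a sample of $t$ independent draws is, with positive probability, both a $\frac1{2\rho}$-net (Haussler and Welzl [12]) and a $\frac1{2\sqrt\rho}$-approximation (Vapnik and Chervonenkis [17]).

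The first lemma is the usual merging technique for streams, see e.g. [2].

**Lemma 4.1** *For constant $\delta$, a $\delta$-approximation of constant size of a stream of $N^{O(1)}$ elements can be computed deterministically in linear time and space $O(S)$.*

**Proof:** We use a sequence of buffers and insert the stream into the first. When a buffer has at least $S$ elements, we replace them by a $\delta'$-approximation of the same total weight, using (F1), and move it to the next buffer. At the end we apply (F1) to the union of all buffers.

For large $n$ an approximation has at most $\sqrt S$ elements. So only $O(1)$ buffers are used, and their number is bounded independently of $\delta'$. Each buffer adds an error of at most $\delta'$, and a small constant $\delta'$ suffices. □

We need subdivisions in the three cases $(e,D)=(d-1,d-1)$, $(d,d)$ and $(d,d+1)$. For a list $L$ of hyperplanes and an $e$-dimensional polytope $\Pi\subset\mathbb R^D$, let $v(L,\Pi)$ count the ordered $e$-tuples from $L$ that meet the affine hull of $\Pi$ in a single point, lying in the relative interior of $\Pi$. For $D=d+1$ we write $\Delta_r=\Delta\cap\{w=r\}$. The *slab* of an interval with endpoints $l<u$ is the open set $\{l<w<u\}$.

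**Lemma 4.2** *There are an integer $\rho\ge4$ and a constant $C$ with the following property. Let $\Delta$ be a $D$-simplex, let $m\ge1$, and let $L$ be a stream of at most $m=O(N)$ hyperplanes crossing $\Delta$. In time $O(m)$ and space $O(S)$, a deterministic procedure Refine subdivides $\Delta$ into at most $C$ simplices, each crossed by at most $m/\rho$ hyperplanes of $L$. Moreover:*

1. *If $D=e$, the number of simplices is at most $\rho^e/4+C\,v(L,\Delta)/m^e$.*
2. *If $D=e+1$, Refine also returns at most $C$ critical heights. Suppose that $\Delta$ meets the slab of $(l,u)$ and that $(l,u)$ contains no critical height. Then, for each $r\in(l,u)$, at most $\rho^e/4+C\,v(L,\Delta_r)/m^e$ of the simplices meet the slab.*

**Proof:** *The construction.* If $|L|\le m/\rho$, let $R$ be empty. Otherwise compute a $\frac1{2\rho}$-approximation of $L$ by Lemma 4.1, and search it exhaustively for a sample $R$ as in (F2). Then $R$ has $t$ elements and is both a $\frac1\rho$-net and a $\rho^{-1/2}$-approximation of $L$.

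Cut $\Delta$ by the hyperplanes of $R$. If $D=e+1$, the critical heights are the heights of all vertices obtained, including those of $\Delta$. In this case we also cut by the horizontal hyperplanes at the critical heights.

Refine returns the barycentric subdivision of the resulting complex. It has one simplex for every *flag*, that is, every chain $F_0\subset\dots\subset F_D$ of faces with $\dim F_i=i$. No simplex is crossed by $R$, so each is crossed by at most $m/\rho$ hyperplanes of $L$.

*Vertices of the sample.* Let $\Pi=\Delta$ in case 1 and $\Pi=\Delta_r$ in case 2. This polytope has dimension $e$ and at most $e+2$ facets. Fix all but one entry of an $e$-tuple. Then either the tuple cannot be counted by $v(\cdot,\Pi)$, or it is counted exactly when the remaining hyperplane crosses a fixed segment.

Suppose $R$ is not empty, and draw a random tuple. Changing the source of one entry from $L$ to $R$ changes the probability of being counted by at most $\rho^{-1/2}$. Since $|L|>m/\rho$, we obtain
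$$v(R,\Pi)\le t^e\left(\frac{\rho^e\,v(L,\Pi)}{m^e}+\frac{e}{\sqrt\rho}\right). \tag{3}$$
For empty $R$ this bound is trivial.

*Flags in $\Pi$.* Consider a flag $F_0\subset\dots\subset F_e$ of $\Pi$ cut by $R$. For $1\le i\le e$, choose a hyperplane $E_i$ that contains $F_{i-1}$ but not $F_i$, and that belongs to $R$ or supports a facet of $\Pi$. Within the affine hull of $\Pi$, the face $F_{i-1}$ spans $E_i\cap\dots\cap E_e$. Consequently, the flag is determined by the tuple $(E_1,\dots,E_e)$ and, for each $i$, the side of $E_i$ containing $F_i$.

If $F_0$ is interior to $\Pi$, the tuple is counted by $v(R,\Pi)$. Otherwise $F_0$ lies in a facet of $\Pi$. We can then use this facet as $E_i$ for the first $F_i$ that it does not contain, which leaves $O(t^{e-1})$ tuples. So the number of flags is
$$O\big(v(R,\Pi)+t^{e-1}\big), \tag{4}$$
with a constant depending only on $d$.

*Flags in a slice.* In case 2, all simplices meeting the slab lie in one slice between consecutive critical heights. Call a face of this slice *flat* if it lies in its bottom or top hyperplane. All vertices are flat, and every face that is not flat meets $\{w=r\}$ in a face of the complex on $\Pi$.

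A flag $F_0\subset\dots\subset F_{e+1}$ begins with exactly $i$ flat faces, for some $1\le i\le e+1$. If $i=1$, it is determined by a flag of $\Pi$ and the choice of an endpoint of $F_1$.

If $i\ge2$, replace $F_{i-1}$ by the unique other facet of $F_i$ that contains $F_{i-2}$. This facet is not flat, since $F_{i-1}$ is the whole intersection of $F_i$ with the horizontal hyperplane through $F_{i-2}$. The replacement is injective and yields a flag with $i-1$ flat faces. Hence the slice has at most $2(e+1)$ times as many flags as $\Pi$, and (4) holds for it too.

*The constants.* Insert (3) into (4). The terms without $v(L,\Pi)$ amount to $O(t^e\rho^{-1/2}+t^{e-1})$. As $t=O(\rho\log\rho)$, this is at most $\rho^e/4$ for a large constant $\rho$. We fix such a $\rho$ and then choose $C$ large enough. □

**The hierarchy.** Take a root simplex and a list of at most $M\le2N$ hyperplanes, and put $m_i=M/\rho^i$. The root has level $0$. The children of a simplex of level $i$ are obtained by calling Refine with $m=m_i$ and the hyperplanes crossing it, in list order. Thus a simplex of level $i$ is crossed by at most $m_i$ hyperplanes. The hierarchy ends at the first level with $m_i<1$.

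A hyperplane may have a designated *good* open side. The *count* of a simplex is the number of hyperplanes whose good side contains its interior.

The hierarchy is never stored. We traverse it, or a subtree containing the root, depth first. Since Refine is deterministic, every traversal sees the same simplices.

**Lemma 4.3** *Suppose a traversal ends at level $i$ and visits at most $C\rho^{ep}$ simplices on each level $p\le i$. Then it produces their counts and streams their crossing hyperplanes in time*
$$O\big(M(M/S)^e+M^e/m_i^{\,e-1}\big)$$
*and space $O(S)$. For $D=e$, the whole hierarchy satisfies the assumption.*

**Proof:** We store the crossing hyperplanes of a simplex on the current path only if $m_p\le S$. This needs space $O(S+\log M)$.

If $m_p>S/\rho$, we find the crossing hyperplanes and the count by scanning the whole list, in time $O(M)$. These levels contain $O((M/S)^e)$ visited simplices. On the other levels we use the stored list and the count of the parent, in time $O(m_p)$ per simplex. Such a level costs $O(\rho^{ep}m_p)=O(M^e/m_p^{e-1})$. These costs grow geometrically because $e\ge2$.

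Now let $D=e$, and let $s_p$ be the number of simplices of level $p$. Their interiors are disjoint, so their values $v(L,\Delta)$ sum to at most $M^e$. Lemma 4.2 gives $s_{p+1}\le\rho^es_p/4+C\rho^{ep}$, and $s_p\le C\rho^{ep}$ follows by induction. □

## 5 Procedures SplitLMS and SolveLMS

Both procedures use one hierarchy for $H_1,\dots,H_N$, with $M=N$, $e=d$ and $D=d+1$. Its root contains $Q\times[-1,Y+2]$, and the good side of $H_j$ is $w>g_j(a)$. Its last level is $q$.

An interval *has level $i$* if, for every $p\le i$, at most $C\rho^{dp}$ simplices of level $p$ meet its slab. In particular, $I_0$ has level $0$. Given an interval of level $i$, we traverse only the simplices of level at most $i$ that meet its slab. Since $m_i\ge1/\rho$, Lemma 4.3 bounds the time by
$$O\big(N^{d+1}/S^d+N^d/m_i\big)=O(b_i\tau).$$

For an interval $I$ of level $i<q$, SplitLMS passes the critical heights of the visited simplices of level $i$ to Lemma 4.1, with $\delta=1/C^2$. It cuts $I$ at those points of the approximation that lie in its interior. This gives $O(1)$ half-open parts.

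**Lemma 5.1** *Every part has level $i+1$.*

**Proof:** Let $s\le C\rho^{di}$ be the number of visited simplices of level $i$. They have at most $Cs$ critical heights. The interior of a part $I'$ contains no point of the approximation, so it contains at most $s/C$ of these heights. Therefore at most $s/C$ simplices have a critical height there, and they have at most $s$ children altogether.

To the remaining simplices that meet the slab of $I'$ we apply Lemma 4.2(2), with one common height $r$ in the interior of $I'$. A $d$-tuple of hyperplanes is counted by $v(L,\Delta_r)$ for at most one simplex $\Delta$. So these values sum to at most $N^d$. The number of simplices of level $i+1$ meeting the slab of $I'$ is thus at most
$$s+\frac{\rho^d}{4}s+C\frac{N^d}{m_i^d}\le\Big(\frac{\rho^d}4+2\Big)C\rho^{di}\le C\rho^{d(i+1)} .$$
The bounds for the earlier levels follow from $I'\subseteq I$. □

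For an interval $I=[l,u)$ of level $q$, SolveLMS considers the visited simplices of level $q$ with count at least $k$. It finds a lowest vertex $(a,w)$ among them and returns $a$. The time is $O(b_q\tau)=O(B\tau)$.

**Lemma 5.2** *If $r^*\in I$, then SolveLMS returns an optimal solution.*

**Proof:** Every point $(a,w)$ of a simplex with count at least $k$ satisfies $G(a)\le w$. So it suffices to show that some simplex considered contains $(a^*,r^*)$.

The set $\{(a,w):G(a)<w,\ l<w<u\}$ is open. Since $l\le r^*<u$, its closure contains $(a^*,r^*)$. Hence some simplex of level $q$ containing this point has an interior point in the set. This simplex is visited. No hyperplane crosses it, so its count is at least $k$. □

## 6 Procedure DecideLMS

We are given a set $J$ of blocks and a value $r$. Let $\nu=O(|J|N/B)$ be the number of indices in these blocks. We write $j\in J$ for such an index.

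We work in $\mathbb R^d$ with the hyperplanes $\{g_j=r\}$ for $1\le j\le N$, whose good sides are $g_j<r$. For each $j\in J$ we add $\lfloor N/\nu\rfloor$ copies without a good side. The resulting list has at most $M=2N$ entries and can be scanned in time $O(N)$ without being stored.

We traverse its hierarchy, with $D=e=d$ and a root containing $Q$ in its interior, down to the first level with $m_i\le S$. The simplices of this level are called *windows*. By Lemma 4.3 there are $O((N/S)^d)$ windows, and producing them takes time $O(\tau)$. Because of the copies, each window is crossed by the hyperplanes of at most $S\nu/N$ indices of $J$. From now on we ignore the copies.

The *pieces* of a window $\Delta$ are $\Delta$ itself and the polytopes $\Delta\cap\{g_j\le r\}$ for those $j\in J$ whose hyperplane crosses $\Delta$. For every facet $F$ of every piece $\Pi$ we do the following.

1. Start with the count of $\Delta$. Add one for each index $j$ whose hyperplane crosses $\Delta$ and which satisfies one of these conditions:
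   - $g_j$ is constant on $F$ and smaller than $r$ there;
   - $g_j$ equals $r$ on $F$ and is smaller than $r$ in the interior of $\Pi$.

   Call the result $c$.
2. Those hyperplanes crossing $\Delta$ for which $g_j$ is not constant on $F$ induce hyperplanes in the affine hull of $F$, with good sides $g_j<r$. Divide $F$ into $O(1)$ simplices. For each of them, traverse the whole hierarchy of these hyperplanes, with $M=S$ and $D=e=d-1$.
3. If a simplex of the last level has count at least $k-c$, answer yes.

If step 3 never succeeds, the answer is no.

By Lemma 4.3, a facet is handled in time $O(S^{d-1})$. This is the only place where we use $d\ge3$. Since $S\ge B$ for large $n$, the total time is
$$O\Big(\tau+\Big(\frac NS\Big)^{d}\Big(1+\frac{S\nu}N\Big)S^{d-1}\Big)=O\Big(\tau+\frac{N^d}S+\nu N^{d-1}\Big)=O(|J|\tau).$$
The windows and pieces are handled one at a time, so the space is $O(S)$.

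**Lemma 6.1** *Let $0\le r\le Y+1$. If the answer is yes, then $r^*<r$. If $J$ is reliable and $r^*<r$, then the answer is yes.*

**Proof:** Suppose that step 3 succeeds. Take a point in the relative interior of the successful simplex and move it slightly into the interior of $\Pi$. At the new point, each of the at least $k$ counted indices satisfies $g_j<r$. Hence $G<r$ there.

Now suppose that $j^*\in J$ and $r^*<r$, and let $\Omega$ be the set from Lemma 3.2. Consider the sets $\Delta\cap\{g_{j^*}\le r\}$ with nonempty interior, where $\Delta$ is a window. Each of them is a piece, because either $\{g_{j^*}=r\}$ crosses $\Delta$ or the set is all of $\Delta$.

These finitely many pieces cover $\Omega$. So one of them, say $\Pi\subseteq\Delta$, has a facet $F\subseteq\{g_{j^*}=r\}$ that meets $\Omega$ in a set of dimension $d-1$. Consequently, some last-level simplex of step 2 has a point $a\in\Omega$ in its relative interior.

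Let $j$ be one of the at least $k$ indices with $g_j(a)<r$ or $g_j\equiv g_{j^*}$. In both cases $g_j<r$ at the interior points of $\Pi$ near $a$. There are three possibilities.

- The hyperplane of $j$ does not cross $\Delta$. Then $j$ contributes to the count of $\Delta$.
- It crosses $\Delta$, and $g_j$ is constant on $F$. Then $j$ is added in step 1.
- It crosses $\Delta$, and $g_j$ is not constant on $F$. Then $g_j(a)<r$. As the last-level simplex is not crossed, $j$ contributes to its count.

Therefore step 3 succeeds. □

## 7 Conclusions

For every fixed $d\ge3$, the LMS estimator of $n$ arbitrary points can be computed on a real RAM in deterministic time $O(n^d)$ and space $O\big((n\log^2n)^{1/d}\big)$.

The result is of theoretical interest. Its constants are large, and the nested subdivisions rely on unit-cost real arithmetic. For $d=2$, and for $d$ growing with $n$, it does not improve the bounds of [7] and [3]. We do not know whether deterministic time $O(n^d)$ is possible with polynomially less than $n^{1/d}$ space.
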